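# Learning Social Value Orientation Equilibria with Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether players can learn a Nash equilibrium under social value orientation (SVO) when each knows only their own cooperation level and observes only gradients with respect to their own action. Calderone and Oishi showed that these equilibria can blow up, and asked when update schemes converge to them. We assume that gradients are Lipschitz, that the total cost is strongly convex, and that each SVO cost is convex in its player's action. We show that if the equilibria have bounded sensitivity throughout a box of SVO values containing the prosocial point, then a projected gradient scheme with power-law memory converges from every initial action. This holds for nonlinear costs, convex constraints and any number of players, and the SVO game need not be monotone. For quadratic costs and polyhedral constraints, global convergence throughout the box is equivalent to existence and uniqueness of the equilibria, in both cases under all linear perturbations. A variant with $O(\kappa)$ running averages needs $e^{O(\kappa)}\log(1/\varepsilon)$ rounds in any dimension, where $\kappa$ is a condition number. The exponential is unavoidable for two players among linear time-invariant schemes with scalar coefficients, and for three players among all deterministic methods with the same gradient information.

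## 1 Introduction

People and autonomous agents who share a road or a task usually reach an equilibrium by adjusting to one another. Neither knows how much the other cares about them. An equilibrium model of cooperation is therefore most useful when some adjustment process reaches the equilibrium without that knowledge.

Social value orientation (Liebrand and McClintock, 1988) describes cooperation by the weight that an agent puts on the costs of others. Schwarting et al. (2019) used it to predict human drivers. Calderone and Oishi (2024) computed the resulting equilibria in two-player quadratic games and found that they can blow up at particular cooperation levels. Their first open direction is to determine the stability of these equilibria under action-update schemes, including whether a scheme can settle on a pathological one. We take up this question here.

Most global convergence results for games use monotonicity (Rosen, 1965) or permit a limited violation of it. Diakonikolas et al. (2021) and Alacaoglu et al. (2024) work under a weak Minty condition with a restricted parameter. Gadjov and Pavel (2021) add one running average to gradient play and handle inverse-Lipschitz games with a small enough hypomonotonicity constant. The uniform P-function property gives a unique equilibrium (Facchinei and Pang, 2003), and Parise and Ozdaglar (2019) prove convergence of best responses in such games under additional conditions.

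Other work asks what memory and multiple time scales can add. Hart and Mas-Colell (2003) show that uncoupled dynamics without memory can fail even when the equilibrium is unique. Toonsi and Shamma (2025) obtain local convergence in finite games with higher-order dynamics tailored to the game, and show that no such dynamics work universally. Fisher and Fuller (1958) and McFadden (1968) stabilize systems under principal-minor conditions by giving the coordinates widely separated speeds. For linear equations, memory is known to enlarge the set of admissible spectra (Niethammer and Varga, 1983; Matignon, 1996).

We use a feature specific to SVO games. At the prosocial point all players minimize the same function, and each player can move from that point toward their own orientation without consulting the others. In our scheme, players respond prosocially to the present, and their own orientation acts through a memory spread over many time scales. Assuming a strongly convex total cost, we contribute 1) a global convergence theorem for nonlinear constrained games with bounded sensitivity, 2) a converse for quadratic games, and 3) lower bounds showing that the exponential running time is optimal for the two classes of methods named in the abstract.

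Section 2 sets up the model and Section 3 defines boundedness. Section 4 gives the scheme and the general convergence theorem. Section 5 treats bounded and unbounded SVO equilibria and states the lower bounds. Section 6 gives applications and Section 7 concludes. Most proofs are in Section 8.

## 2 Social Value Orientation

Player $i\in\{1,\dots,N\}$ chooses $u_i$ in a nonempty closed convex set $U_i\subseteq\mathbb R^{d_i}$ and has a $C^1$ cost $J_i:\mathbb R^d\to\mathbb R$, where $d=\sum_i d_i$. Let $J_{-i}=\sum_{j\ne i}J_j$. A player with orientation $\theta_i\in[0,\pi/2]$ minimizes $\cos\theta_i\,J_i+\sin\theta_i\,J_{-i}$. After division by $\cos\theta_i+\sin\theta_i$, this cost becomes

$$\mathbf J_i=W+\tfrac{\sigma_i}{2}(J_i-J_{-i}),\qquad W=\tfrac12\sum_jJ_j,\qquad \sigma_i=\tan(\pi/4-\theta_i).$$

The values $\sigma_i=1,0,-1$ are selfish, prosocial and altruistic, respectively.

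Write $\nabla_i$ for the gradient in $u_i$, and let $H_\sigma=\mathbf{blkdg}(\sigma_1I_{d_1},\dots,\sigma_NI_{d_N})$. Stacking the gradients $\nabla_i\mathbf J_i$ gives

$$F_\sigma=\nabla W+H_\sigma\Delta,\qquad \Delta_i=\tfrac12\nabla_i(J_i-J_{-i}).$$

Player $i$ knows $\sigma_i$ and observes $\nabla_iJ_i$ and $\nabla_iJ_{-i}$ at the joint action played. The profile $\sigma$ lies in a closed box $\Sigma\subseteq[-1,1]^N$ containing $0$. Natural choices are the whole cube and the selfish-to-prosocial range $[0,1]^N$.

**Assumption 1.** For every $\sigma\in\Sigma$, each $\mathbf J_i$ is convex in $u_i$.

## 3 SVO Nash Equilibria

Let $U=\prod_iU_i$, with projection $\Pi$ and normal cone $\mathcal N$. Vector norms are Euclidean. Under Assumption 1, the SVO equilibria are the solutions of $0\in F_\sigma(u)+\mathcal N(u)$.

A *tilt* $p\in\mathbb R^d$ subtracts $p_i^\top u_i$ from $J_i$ and from one other player's cost, for each $i$. This leaves $\Delta$ unchanged and replaces $F_\sigma$ by $F_\sigma-p$.

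**Definition 1.** A map $F:U\to\mathbb R^d$ has *sensitivity at most* $\kappa$ if

$$p\in F(u)+\mathcal N(u),\quad q\in F(v)+\mathcal N(v)\quad\Longrightarrow\quad|u-v|\le\kappa|p-q|.$$

**Definition 2.** For $\kappa\ge1$, the game is *$\kappa$-bounded on* $\Sigma$ if:

- $\nabla W$ and $\Delta$ are $1$-Lipschitz and $W$ is $1/\kappa$-strongly convex on $\mathbb R^d$;
- $F_\sigma$ has sensitivity at most $\kappa$ for every $\sigma\in\Sigma$.

The Lipschitz constant $1$ is a normalization of the costs, equivalent to a choice of step size.

For quadratic costs $J_i=\frac12u^\top M_iu+c_i^\top u$, let $\mathbf M_\sigma$ be the Jacobian of $F_\sigma$. Without constraints, the sensitivity is $\|\mathbf M_\sigma^{-1}\|$. The blow-ups of Calderone and Oishi occur where $\mathbf M_\sigma$ is singular, and we call such a $\sigma$ a *blow-up point*.

The usual update schemes can fail even when there are no blow-up points.

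**Proposition 1.** There is an unconstrained two-player quadratic game with $M_1,M_2\succ0$ and no blow-up point in $[-1,1]^2$ with the following property. At $\sigma=(1,1)$, simultaneous best response diverges from almost every initial action, and so does gradient play with any constant step sizes $\eta_1,\eta_2>0$.

*Proof.* See Appendix 8.4.

## 4 Update Schemes with Long Memory

### 4.1 Diffuse Kernels

A *kernel* is a sequence $k(0),k(1),\dots\ge0$ with sum $1$. Fix $u^0\in U$ and set $u^t=u^0$ for $t<0$. Player $i$ selects a kernel $k_i$ and, for $t\ge0$, plays

$$u_i^{t+1}=\Pi_{U_i}\Big[u_i^t-\nabla_iW(u^t)-\sigma_i\sum_{s\ge0}k_i(s)\,\Delta_i(u^{t-s})\Big].\tag{1}$$

The choice $k_i(0)=1$ gives ordinary gradient play. We use kernels that put little weight on any one time scale.

**Definition 3.** Let $\kappa\ge1$ and $1-\frac1{2\kappa}\le\rho\le1$. A kernel is *$(\kappa,\rho)$-diffuse* if

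$$|k(s)-k(s+1)|\le\frac{\rho^s}{240\,\kappa\,(s+\kappa^2)^2}\qquad\text{for all }s\ge0.$$

**Lemma 1.**

(a) Let $g(s)=(1+s/\kappa^2)^{-\alpha}$ with $0<\alpha\le1/(480\kappa)$. The power-law kernel $k(s)=g(s)-g(s+1)$ is $(\kappa,1)$-diffuse.

(b) Let $n=\lceil3360\kappa\rceil$ and $\omega_j=2^{-j}\kappa^{-2}$. The kernel $k(s)=\frac1n\sum_{j=1}^n\omega_j(1-\omega_j)^s$ is $(\kappa,\rho)$-diffuse with $1/(1-\rho)=2^{n+1}\kappa^2$.

*Proof.* See Appendix 8.1.

With kernel (b), a player stores only $n$ exponential running averages of $\Delta_i$.

### 4.2 Global Convergence

We state the main estimate for a slightly more general recursion,

$$u^{t+1}=\Pi\big[u^t-F_0(u^t)-m^t\big],\qquad m_i^t=\sum_{s\ge0}k_i(s)E_i(u^{t-s}),\tag{2}$$

where $F_0,E:U\to\mathbb R^d$. Define $\lambda(h)\in[0,1]^N$ by $\lambda_i(h)=\sum_{s<h}k_i(s)$.

**Theorem 1.** Suppose that $I-F_0$ is $(1-1/\kappa)$-Lipschitz, that $E$ is $1$-Lipschitz, and that each $k_i$ is $(\kappa,\rho)$-diffuse. Suppose also that $F_0+H_{\lambda(h)}E$ has sensitivity at most $\kappa$ for every $h\ge1$.

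Then $0\in F_0(u)+E(u)+\mathcal N(u)$ has a unique solution $u^*$. For every $u^0\in U$, with $r=|u^1-u^0|$, the following hold.

(a) $u^t\to u^*$, and $|u^t-u^0|\le50\kappa^2r$ for all $t$.

(b) If $\rho<1$, then $|u^t-u^*|\le 2r\rho^t/(1-\rho)$.

*Proof.* See Appendix 8.2.

The idea is to compare two times that are $h$ rounds apart. Memories younger than $h$ act almost instantaneously, and older ones are almost frozen. At that scale the players therefore face the static map $F_0+H_{\lambda(h)}E$, whose sensitivity is bounded. Diffuseness makes the error in this approximation small in a Hölder norm, at all scales simultaneously. The argument is modeled on the method of continuity and the freezing of coefficients in Schauder theory (Gilbarg and Trudinger, 1983).

## 5 Stability of SVO Equilibria

### 5.1 Case 1: Bounded SVO Equilibria

**Theorem 2.** Let the game satisfy Assumption 1 and be $\kappa$-bounded on $\Sigma$. For every $\sigma\in\Sigma$ it has a unique SVO equilibrium $\mathbf u_\sigma$. If each player uses any $(\kappa,1)$-diffuse kernel, then (1) converges to $\mathbf u_\sigma$ from every $u^0\in U$.

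With the kernel of Lemma 1(b) and $0<\varepsilon\le\frac12$, we have $|u^t-\mathbf u_\sigma|\le\varepsilon|u^1-u^0|$ for all $t\ge e^{C\kappa}\log(1/\varepsilon)$. Here $C$ is an absolute constant.

*Proof.* Take $F_0=\nabla W$ and $E=H_\sigma\Delta$. Smoothness and strong convexity make $I-\nabla W$ a $(1-1/\kappa)$-Lipschitz map. Moreover $F_0+H_\lambda E=F_{\sigma'}$ with $\sigma_i'=\lambda_i\sigma_i$, and $\sigma'\in\Sigma$. Now apply Theorem 1 and Lemma 1. ∎

The players need an upper bound on $\kappa$, but no model of the game and no estimate of anyone else's SVO. They may use different kernels. The bounds do not depend on $N$ or $d$.

For quadratic games the sensitivity hypothesis is exactly what is needed.

**Theorem 3.** Let the costs be quadratic with $\sum_iM_i\succ0$, scaled so that $\nabla W$ and $\Delta$ are $1$-Lipschitz. Let each $U_i$ be a polyhedron, possibly $\mathbb R^{d_i}$, and let Assumption 1 hold. The following are equivalent.

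(i) For every $\sigma\in\Sigma$ and every tilt, there is exactly one SVO equilibrium.

(ii) The game is $\kappa$-bounded on $\Sigma$ for some $\kappa$.

(iii) There is a kernel such that, for every $\sigma\in\Sigma$ and every tilt, (1) converges from every $u^0$ to a limit independent of $u^0$.

Without constraints, these hold if and only if $\Sigma$ contains no blow-up point.

*Proof.* See Appendix 8.3.

### 5.2 Case 2: Unbounded SVO Equilibria

Now suppose that $\det\mathbf M$ changes sign between the prosocial point and $\sigma$. The scheme then avoids the equilibrium at $\sigma$, even if a second blow-up restores the sign.

**Proposition 2.** Consider an unconstrained quadratic game with $\sum_iM_i\succ0$ and $\mathbf M_\sigma$ invertible. Suppose that $\det\mathbf M_{\lambda\sigma}<0$ for some $\lambda\in(0,1)$. If $\kappa$ is large enough and the players use a common $(\kappa,1)$-diffuse kernel, then (1) is unbounded for every $u^0$ outside a proper affine subspace.

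*Proof.* See Appendix 8.3.

### 5.3 Rate and Memory Considerations

Let $\mathcal G_\kappa$ be the class of unconstrained two-player quadratic games with $(d_1,d_2)=(2,4)$ and $M_1,M_2\succ0$ that are $\kappa$-bounded on $[-1,1]^2$. Let $\mathbf u_{\rm N}$ denote the equilibrium at $\sigma=(1,1)$. A *linear time-invariant scheme* has the form

$$u_i^{t+1}=\sum_{s\ge0}\Big(\gamma_{i,s}u_i^{t-s}-\sum_{j=1}^2\eta_{ij,s}\nabla_iJ_j(u^{t-s})\Big),\tag{3}$$

with real scalar coefficients and $u^t=u^0$ for $t<0$. This covers gradient play, momentum, optimistic gradient play, and (1).

**Theorem 4 (two players).** There is an absolute constant $c>0$ such that the following hold.

(a) Let $\kappa$ be sufficiently large and $0<\rho<1$. Suppose that a scheme (3) has coefficients of size $O(\rho^s)$, and that $|u^t-\mathbf u_{\rm N}|=O(\rho^t)$ for every game in $\mathcal G_\kappa$ and every $u^0$. Then $1/(1-\rho)\ge e^{c\kappa}$.

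(b) Fix $s_0$. For all sufficiently large $\kappa$, no scheme (3) whose coefficients vanish for $s>s_0$ converges to $\mathbf u_{\rm N}$ for every game in $\mathcal G_\kappa$ and every $u^0$.

*Proof.* See Appendix 8.4.

With three players the exponential bound extends to nonlinear, time-varying and centralized methods. A *query* at $u$ returns $\nabla_iJ_i(u)$ and $\nabla_iJ_{-i}(u)$ for all $i$.

**Theorem 5 (three players).** There is an absolute constant $c>0$ with the following property. For all sufficiently large $\kappa$ and all $m\ge1$, there are action dimensions in which every deterministic method making $m$ queries outputs, on some game, a point $\hat u$ with

$$|F_{(1,1,1)}(\hat u)|\ge\tfrac1{\sqrt2}\exp\big(-3me^{-c\kappa}\big)\,|F_{(1,1,1)}(0)|>0.$$

The game is unconstrained and quadratic, satisfies Assumption 1, and is $\kappa$-bounded on $[-1,1]^3$.

*Proof.* See Appendix 8.5.

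Together with Theorem 2, this shows that the deterministic dimension-free query complexity of reducing the residual by a factor $\varepsilon\le\frac12$ in unconstrained $\kappa$-bounded three-player games is $e^{\Theta(\kappa)}\log(1/\varepsilon)$. For comparison, general linear systems have no dimension-free bound without access to the transpose, even at condition number one (Dereziński et al., 2026).

**Remark 1.** Time invariance cannot be dropped from Theorem 4. For two quadratic costs,

$$\mathbf M_\sigma^\top=\tfrac12(M_1+M_2)+\tfrac12(M_1-M_2)H_{(\sigma_1,-\sigma_2)}.$$

Unconstrained players can apply this matrix to a vector using two synchronized probing rounds. They can then run gradient descent on $|F_\sigma|^2$, an idea used by Mescheder et al. (2017), in $O(\kappa^2\log(1/\varepsilon))$ rounds.

## 6 Applications

### 6.1 Open-loop LQ Games

Consider a finite-horizon open-loop game with linear time-varying dynamics, positive semidefinite state weights, and positive definite weights on each player's own input. Then $W$ is strongly convex and Assumption 1 holds. Theorem 3 therefore applies, including with polyhedral input limits. If the SVO equilibrium exists and is unique throughout $\Sigma$ for all tilts, repeated planning by (1) finds it without any exchange of cooperation levels. With indefinite proximity costs, the two convexity conditions must be checked separately.

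### 6.2 Games without a Social Cost

Theorem 1 also applies when players see only their own gradients. Let $F:U\to\mathbb R^d$ be the stacked gradient, scaled to be $\frac12$-Lipschitz. In (2), take $F_0=\frac12I$ and $E=F-\frac12I$.

**Corollary 1.** In each of the following cases, (2) converges from every $u^0$ to the unique solution of $0\in F(u)+\mathcal N(u)$.

(a) For some $\kappa\ge2$, the kernels are $(\kappa,1)$-diffuse and $F$ is a uniform block P-function:
$$\max_i\,(F_i(u)-F_i(v))^\top(u_i-v_i)\ge|u-v|^2/\kappa\qquad\text{for all }u,v\in U.$$

(b) $U=\mathbb R^d$, $F$ is $C^1$, and the spectra of the Jacobians $DF(u)$ stay a fixed positive distance from $(-\infty,0]$. The players use a common $(\kappa,1)$-diffuse kernel with $\kappa$ large enough.

*Proof.* (a) Let $p,q,u,v$ be as in Definition 1 for the map $F_0+H_\lambda E$, with $w=u-v\ne0$. Let $i$ attain the maximum. The Lipschitz bound gives $|w_i|\ge2|w|/\kappa$. Monotonicity of the normal cone of $U_i$ gives

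$$(p_i-q_i)^\top w_i\ge\lambda_i|w|^2/\kappa+\tfrac12(1-\lambda_i)|w_i|^2\ge|w||w_i|/\kappa.$$

Thus the sensitivity is at most $\kappa$, and Theorem 1 applies.

(b) The matrices $\frac{1-\lambda}2I+\lambda DF(u)$, for $\lambda\in[0,1]$, lie in a compact set of invertible matrices. By Hadamard's theorem, a $C^1$ map of $\mathbb R^d$ whose inverse Jacobians have norm at most $\kappa$ has a $\kappa$-Lipschitz global inverse. Theorem 1 applies again. ∎

Without memory, even a flow whose Jacobian is stable at every point can fail to converge, as the counterexamples to the Markus–Yamabe conjecture show (Bernat and Llibre, 1996).

## 7 Discussion & Conclusion

For well-posed unconstrained quadratic games with a strongly convex total cost, blow-up points are the only obstruction to learning the equilibria throughout a box of SVO values containing the prosocial point. Bounded sensitivity remains sufficient for nonlinear costs and convex constraints. The scheme that achieves this reacts prosocially and applies each player's own orientation through a slowly fading memory.

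Our constants are not optimized and are far too conservative for direct use. The lower bounds concern worst cases, and it would be useful to identify trajectory problems in which a few running averages suffice. We have also assumed synchronous updates and exact gradients. Finally, we do not know whether time-varying schemes can avoid the exponential for two players with nonlinear costs or constraints.

## 8 Appendix

### 8.1 Proof of Lemma 1

(a) The sum telescopes to $1$. Since $g''$ is positive and decreasing,

$$0\le k(s)-k(s+1)\le g''(s)\le2\alpha/(s+\kappa^2)^2.$$

(b) Here $\rho=1-\omega_n/2$, so $1-\omega_j\le(1-\omega_j/2)^2\le\rho e^{-\omega_j/2}$. Put $y_j=\omega_j(s+\kappa^2)$. Then

$$0\le(s+\kappa^2)^2\big(k(s)-k(s+1)\big)\le\frac{e^{1/4}\rho^s}{n}\sum_jy_j^2e^{-y_j/2}.$$

We have $y^2e^{-y/2}\le\frac83\int_{y/2}^yve^{-v/2}dv$, and the intervals $(y_j/2,y_j)$ are disjoint. The sum is therefore at most $32/3$. The right side is at most $14\rho^s/n\le\rho^s/(240\kappa)$. ∎

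### 8.2 Proof of Theorem 1

Set

$$a=\kappa^2,\qquad\beta=\frac1{120\kappa},\qquad x^t=E(u^t),\qquad\delta^t=u^{t+1}-u^t.$$

Let $K(s)=\mathbf{blkdg}(k_i(s)I_{d_i})$ and $D(s)=K(s)-K(s+1)$. Diffuseness and the identity $K(s)=\sum_{j\ge s}D(j)$ give

$$\|D(s)\|\le\frac{\beta\rho^s}{(s+a)(s+a+1)},\qquad\|K(s)\|\le\frac{\beta\rho^s}{s+a}.$$

The error of the static approximation at scale $h$ is

$$\mathcal R(t,h)=m^{t+h}-m^t-H_{\lambda(h)}(x^{t+h}-x^t).$$

Call $x$ *$A$-regular at time $n$* if $|x^n-x^{n-s}|\le A\rho^{n-s}\sqrt s$ for all $s\ge1$.

**Lemma 2.** Let $t\ge0$ and $h\ge1$.

(i) If $x$ is $A$-regular at $t+1$, then $|m^{t+1}-m^t|\le2\beta A\rho^t/\kappa$.

(ii) If $x$ is $A$-regular at all times in $[t-h,t+h]$, then $|\mathcal R(t,h)|\le6\beta A\rho^t\sqrt h$.

(iii) If $x$ is $A$-regular at $h$, then $|\mathcal R(0,h)|\le2\beta A\sqrt h$.

*Proof.* For $h\ge0$, write $m^n=H_{\lambda(h)}x^n+y^n+w^n$, where

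$$y^n=\sum_{s<h}K(s)(x^{n-s}-x^n),\qquad w^n=\sum_{s\ge h}K(s)x^{n-s}.$$

Regularity at $n$ gives

$$|y^n|\le\beta A\rho^n\sum_{1\le s<h}s^{-1/2}\le2\beta A\rho^n\sqrt h.\tag{4}$$

Summation by parts gives

$$w^{n+1}-w^n=\sum_{j\ge h}D(j)\,(x^{n+1-h}-x^{n-j}).$$

Hence regularity at $n+1-h$ implies

$$|w^{n+1}-w^n|\le\beta A\rho^n\sum_{j\ge h}\frac1{\sqrt{j+a}\,(j+a+1)}\le\frac{2\beta A\rho^n}{\sqrt{h+a}}.\tag{5}$$

The last step uses $\frac1{\sqrt v\,(v+1)}\le\frac2{\sqrt v}-\frac2{\sqrt{v+1}}$.

Taking $h=0$ in (5) proves (i). For (ii), use (4) at $t$ and at $t+h$, and sum (5) over $t\le n<t+h$. For (iii), note that $y^0=0$ and $w^h=w^0$, because $x^n=x^0$ for $n\le0$. ∎

**Lemma 3.** For $t\ge0$ and $h\ge1$,

$$|\delta^{t+1}|\le(1-1/\kappa)|\delta^t|+|m^{t+1}-m^t|,\tag{6}$$

$$|u^{t+h}-u^t|\le3\kappa\big(|\delta^t|+|\delta^{t+h}|\big)+\kappa|\mathcal R(t,h)|.\tag{7}$$

*Proof.* Inequality (6) holds because $\Pi$ is nonexpansive.

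Let $T=I-F_0$. By (2), $T(u^t)-m^t-u^{t+1}\in\mathcal N(u^{t+1})$. For any matrix $H$ with $\|H\|\le1$, it follows that

$$Hx^t-m^t+e^t\in(F_0+HE)(u^{t+1})+\mathcal N(u^{t+1}),\tag{8}$$

where $e^t=T(u^t)-T(u^{t+1})+H(x^{t+1}-x^t)$ satisfies $|e^t|\le2|\delta^t|$.

Apply the sensitivity bound to (8) at times $t$ and $t+h$, with $H=H_{\lambda(h)}$. This gives

$$|u^{t+h+1}-u^{t+1}|\le\kappa\big(|\mathcal R(t,h)|+2|\delta^t|+2|\delta^{t+h}|\big).$$

The triangle inequality and $\kappa\ge1$ give (7). ∎

**Proof of (a).** A $(\kappa,\rho)$-diffuse kernel is $(\kappa,1)$-diffuse, so we may take $\rho=1$. Fix $n\ge1$, and let $A<\infty$ be the least number such that

$$|u^t-u^{t'}|\le A\sqrt{\frac{t-t'}{t+a}}\qquad(0\le t'<t\le n).\tag{9}$$

Then $x$ is $A/\sqrt{t+a}$-regular at each $t\in[0,n]$.

We claim that $|\delta^t|\le B/\sqrt{t+a}$ for $0\le t\le n$, where $B=\kappa r+4\beta A$. This holds at $t=0$. If it holds at $t<n$, then (6) and Lemma 2(i) give

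$$\sqrt{t+1+a}\,|\delta^{t+1}|\le\Big(1-\frac1\kappa\Big)\sqrt{1+\frac1a}\;B+\frac{2\beta A}\kappa\le\Big(1-\frac1{2\kappa}\Big)B+\frac{2\beta A}\kappa\le B.$$

This proves the claim.

Now let $0\le t'<t\le n$ and $h=t-t'$. If $h\le t/3$, then $[t'-h,t'+h]\subseteq[t/3,t]$. Thus (7) and Lemma 2(ii) give

$$|u^t-u^{t'}|\le\sqrt3\,\kappa\,(6\kappa r+30\beta A)\sqrt{\frac h{t+a}}.$$

For the other case, we compare with time $0$. Let $1\le j\le n$, and note that $j/(j+a)\ge1/(2\kappa^2)$. By (7) and Lemma 2(iii),

$$|u^j-u^0|\le3\kappa r+\frac{3\kappa B}{\sqrt{j+a}}+2\kappa\beta A\sqrt{\frac j{j+a}}\le\kappa(8\kappa r+14\beta A)\sqrt{\frac j{j+a}}.$$

The final bound also holds at $j=0$. If $h>t/3$, adding the bounds at $j=t$ and $j=t'$ gives

$$|u^t-u^{t'}|\le\sqrt3\,\kappa\,(16\kappa r+28\beta A)\sqrt{\frac h{t+a}}.$$

By minimality, $A\le\sqrt3\,(16\kappa^2r+A/4)$, and so $A\le50\kappa^2r$. This bound is independent of $n$. Hence (9) holds for all times with $A=50\kappa^2r$, which proves the bound on $|u^t-u^0|$.

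It also follows that $\delta^t\to0$ and that $|x^t-x^{t-s}|\le A\min(1,\sqrt{s/t})$. By dominated convergence, $m^t-x^t\to0$. Thus the left side of (8) with $H=I$ tends to zero.

Letting $h\to\infty$ in the hypothesis shows that $F_0+E$ has sensitivity at most $\kappa$. Therefore $(u^t)$ is Cauchy. Its limit solves the inclusion because $\mathcal N$ has closed graph. The sensitivity bound gives uniqueness.

**Proof of (b).** Fix $n\ge1$, and now let $A$ be the least number such that

$$|u^t-u^{t'}|\le A\rho^{t'}\sqrt{t-t'}\qquad(0\le t'<t\le n).$$

Then $x$ is $A$-regular at every time up to $n$. Put $B=r+4\beta A$. Since

$$(1-1/\kappa)B+2\beta A/\kappa\le(1-\tfrac1{2\kappa})B\le\rho B,$$

induction using (6) and Lemma 2(i) gives $|\delta^t|\le B\rho^t$ for $0\le t\le n$.

Now (7) and Lemma 2(ii) give $A\le6\kappa B+6\kappa\beta A=6\kappa r+A/4$. Hence $A\le8\kappa r$ and $B\le2r$, independently of $n$. Summing the increments from time $t$ onward proves (b). ∎

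### 8.3 Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** (i)⇒(ii). Consider the normal map (Robinson, 1992)

$$\Phi_\sigma(y)=F_\sigma(\Pi y)+y-\Pi y.$$

Solutions of $\Phi_\sigma(y)=p$ correspond bijectively to equilibria with tilt $p$, through $u=\Pi y$ and $y=u+p-F_\sigma(u)$. By (i), $\Phi_\sigma$ is a bijection of $\mathbb R^d$.

The projection $\Pi$ is affine on each of finitely many full-dimensional closed polyhedra covering $\mathbb R^d$. Let $P_j$ be its linear parts. The linear parts of $\Phi_\sigma$ are $\mathbf M_\sigma P_j+I-P_j$, and injectivity makes them invertible. Since $\Sigma$ is compact, their inverses have norm at most some $\kappa$, uniformly in $j$ and $\sigma$.

Thus $\Phi_\sigma^{-1}$ is $\kappa$-Lipschitz on each of finitely many closed convex sets covering $\mathbb R^d$. Subdividing segments shows that it is $\kappa$-Lipschitz globally, and so is $\Pi\circ\Phi_\sigma^{-1}$. Enlarge $\kappa$ if necessary to account for the strong convexity of $W$.

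(ii)⇒(iii). Tilts preserve $\kappa$-boundedness, so Theorem 2 applies.

(iii)⇒(i). Every limit of (1) is an equilibrium, so one exists. A trajectory started at an equilibrium is constant, so there is only one.

Without constraints, (i) says that every $\mathbf M_\sigma$ is invertible. ∎

**Proof of Proposition 2.** Let $\hat k(z)=\sum_sk(s)z^s$. If the trajectory is bounded, then $\hat\delta(z)=\sum_{t\ge0}\delta^tz^t$ converges for $0\le z<1$. Differencing (1) gives

$$\big[(1-z)I+z\,\mathbf M_{\hat k(z)\sigma}\big]\hat\delta(z)=-F_\sigma(u^0).\tag{10}$$

We have $k(s)\le1/(120\kappa^3)$ and $\hat k(1)=1$. For large $\kappa$ there is therefore $z_\kappa\in(0,1)$ with $\hat k(z_\kappa)=\lambda$, and it satisfies $1-z_\kappa\le1/(120\kappa^3\lambda)$.

The determinant of the matrix in (10) equals $1$ at $z=0$ and is negative at $z_\kappa$ for large $\kappa$. So the matrix is singular at some $z\in(0,1)$ that does not depend on $u^0$. Boundedness forces $F_\sigma(u^0)$ into its range. Since $\mathbf M_\sigma$ is invertible, this confines $u^0$ to a proper affine subspace. ∎

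### 8.4 Proofs of Proposition 1 and Theorem 4

**A family of games.** Identify the action spaces with $\mathbb C$ and $\mathbb C^2$, and write $\mathrm i=\sqrt{-1}$. For row vectors $b_1,b_2\in\mathbb C^{1\times2}$, let

$$J_1=\tfrac12|u_1|^2+4|u_2|^2+\operatorname{Re}(\bar u_1b_1u_2),\qquad J_2=4|u_1|^2+\tfrac12|u_2|^2+\operatorname{Re}(\bar u_1b_2u_2).$$

Let $G=(b_jb_k^*)_{j,k}$ be the Gram matrix. For $0<\xi\le\frac12$, let $\mathcal F_\xi$ consist of $G=0$ and all matrices

$$G=G_0+Y+\mathrm i\xi'\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad G_0=\begin{bmatrix}6&3\\3&6\end{bmatrix},$$

with $Y$ real symmetric, $\|Y\|_F\le1$, and $\xi'\in[\xi,2\xi]$. These matrices are positive definite, so each is a Gram matrix. Since $|b_j|^2\le7$, both Hessians have spectrum in $[1/9,9]$.

Given scalars $\tau_i$ and pairs $v_i=(v_{i1},v_{i2})^\top$, consider the complex-linear map

$$\mathcal M:\ u\mapsto\big(\tau_iu_i+v_{i1}\nabla_iJ_1(u)+v_{i2}\nabla_iJ_2(u)\big)_{i=1,2}.$$

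Put $X_1=\tau_1+v_{11}+8v_{12}$ and $X_2=\tau_2+8v_{21}+v_{22}$. A Schur complement gives

$$\det\mathcal M=X_2\,\chi,\qquad\chi=X_1X_2-v_1^\top Gv_2.\tag{11}$$

The Jacobian $\mathbf M_\sigma$ is the case $\tau_i=0$, $v_1=(x,1-x)^\top$, $v_2=(y,1-y)^\top$, where $x=(1+\sigma_1)/2$ and $y=(1-\sigma_2)/2$. Here $X_1,X_2\ge1$, so $\chi\ge1$ when $G=0$.

For the other $G$, we have $\operatorname{Im}\chi=-\xi'(x-y)$. When $x=y$, we have $X_1X_2=(8-7x)(1+7x)\ge8$ and $v_1^\top Gv_1\le7$. Hence, for an absolute constant $C$,

$$|\chi|\ge\max\big(1-C|x-y|,\ \xi|x-y|\big)\ge\xi/(C+1).$$

Cramer's rule gives $\|\mathbf M_\sigma^{-1}\|=O(1/\xi)$ on the whole square. After dividing the costs by $9$, all these games lie in $\mathcal G_{C_1/\xi}$ for an absolute constant $C_1$. This remains true when linear terms are added. We absorb the factor $9$ into the coefficients of the schemes.

**Proof of Proposition 1.** Take $Y=0$. By (11), gradient play has the eigenvalue $1+s$ whenever

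$$(1+s/\eta_1)(1+s/\eta_2)=3+\mathrm i\xi'.$$

At $\xi'=0$ this equation has a positive root. No root crosses the imaginary axis as $\xi'$ varies, because there the left side has real part at most $1$. So there is always an eigenvalue with $|1+s|>1$. Best response is the case $\eta_1=\eta_2=1$. ∎

**Proof of Theorem 4(a).** Let $\xi=C_1/\kappa$ and $R=1/\rho$. As in gain-margin theory (Tannenbaum, 1980), we turn stability into a statement about omitted values of a holomorphic function.

*Step 1: consequences of convergence.* Define

$$\tau_i(z)=1-\sum_s\gamma_{i,s}z^{s+1},\qquad v_{ij}(z)=\sum_s\eta_{ij,s}z^{s+1}.$$

These functions are holomorphic for $|z|<R$, and they define $\mathcal M(z)$ and $\chi(z)$ through (11).

For a game without linear terms, differencing (3) gives $\mathcal M(z)\hat\delta(z)=-\mathcal M(1)u^0$ for $|z|<R$. The matrix $\mathcal M(1)$ is invertible, since otherwise some $u^0\ne0$ would be stationary. As $u^0$ is arbitrary, $\mathcal M(z)$ is onto. Therefore

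$$\chi(z)\ne0\qquad\text{for all }|z|<R\text{ and }G\in\mathcal F_\xi.\tag{12}$$

By adding linear terms, we can prescribe $\mathbf u_{\rm N}$, $\nabla_1J_2(\mathbf u_{\rm N})$ and $\nabla_2J_1(\mathbf u_{\rm N})$ arbitrarily. Passing to the limit in (3) then gives

$$\tau_1(1)=\tau_2(1)=v_{12}(1)=v_{21}(1)=0.\tag{13}$$

The rest of the proof uses only (12) and (13). For $G=0$, the function $\chi$ is real and nonzero on $[0,1]$, with $\chi(0)=1$. Hence $v_{11}(1)v_{22}(1)>0$.

*Step 2: a signed distance.* Put

$$P=X_1X_2-v_1^\top G_0v_2,\qquad Z=\tfrac12(v_1v_2^\top+v_2v_1^\top),\qquad Q=v_{11}v_{22}-v_{12}v_{21}.$$

Then $\chi=P-\operatorname{tr}(YZ)-\mathrm i\xi'Q$. For real $z$, we have $|Q|\le|v_1||v_2|\le\sqrt2\,\|Z\|_F$. By (12), $P$ and $Z$ therefore have no common zero on $[0,1]$.

It follows that $\ell=P/\|Z\|_F$ is a continuous map from $[0,1]$ to $[-\infty,\infty]$. We have $\ell(0)=+\infty$, and Step 1 gives $\ell(1)=-2\sqrt2$. So there is a subinterval on which $|\ell|\le1$ and $\ell$ passes from $1$ to $-1$.

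*Step 3: the distance changes slowly.* Fix $z_0$ in that subinterval. Set

$$Y=\ell(z_0)\frac{Z(z_0)}{\|Z(z_0)\|_F},\qquad f(z)=P(z)-\operatorname{tr}(YZ(z)).$$

Then $f(z_0)=0$ and $f'(z_0)=\|Z(z_0)\|_F\,\ell'(z_0)$. By (12), $Q(z_0)\neq0$, and

$$g=\frac{f-\mathrm i\xi Q}{f-2\mathrm i\xi Q}$$

is holomorphic for $|z|<R$. It omits $(-\infty,0]$. Indeed, $g=-t$ with $t\ge0$ would give $\chi=0$ at $\xi'=\xi(1+2t)/(1+t)\in[\xi,2\xi]$.

Thus $\sqrt g$ has positive real part. The Schwarz lemma on the disc of radius $R-z_0$ about $z_0$ gives $|g'/g|(z_0)\le4/(R-z_0)$. Direct differentiation gives $|g'/g|=|f'|/(2\xi|Q|)$ at $z_0$. Hence

$$|\ell'(z_0)|\le\frac{8\sqrt2\,\xi}{R-z_0}\le\frac{12\,\xi}{R-z_0}.$$

Integrating over the subinterval gives $2\le12\,\xi\log\frac R{R-1}$, that is,

$$1-\rho\le e^{-1/(6\xi)}.\tag{14}$$

This proves (a). ∎

**Proof of Theorem 4(b).** Suppose the claim fails for some $s_0$. Since $\mathcal G_\kappa$ increases with $\kappa$, a convergent scheme of that length then exists for every $\kappa$.

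For such a scheme, $\hat\delta$ is rational and its Taylor coefficients tend to zero. It therefore has no pole in the closed unit disc. Step 1 gives (13), and shows that $\chi\ne0$ on that disc for all $G\in\mathcal F_\xi$. Since $\mathcal F_\xi$ is compact, (12) holds for some $\rho<1$.

Let $\varphi(\xi)$ be the supremum of $1-\rho$ over all $\rho\in(0,1)$ and all coefficient vectors of this length satisfying (12) and (13). By the Tarski–Seidenberg theorem, $\varphi$ is semialgebraic. A positive semialgebraic function is bounded below by a power of $\xi$ for small $\xi$ (Bochnak et al., 1998, Section 2.6). This contradicts (14). ∎

### 8.5 Proof of Theorem 5

We combine a potential-theoretic estimate, in the spirit of Driscoll et al. (1998), with the resisting oracle of Nemirovsky (1992). Let $0<\xi\le1$, and put

$$X=\{x\pm\mathrm i\xi:0\le x\le2\},\qquad B=\exp\big(3me^{-\pi/(2\xi)}\big).$$

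*Step 1: the games.* Let $u_1,u_2,b\in\mathbb R^n$ and $u_3\in\mathbb R$. Let $L$ be a real normal matrix with spectrum in $X\cup\{0\}$. With $V=\frac12|u_1|^2+\frac12|u_2|^2+\frac14u_3^2$, define

$$J_1=V-u_1^\top u_2,\qquad J_2=V-u_2^\top(Lu_1+b),\qquad J_3=|u|^2-J_1-J_2.$$

Then $W=\frac12|u|^2$ and

$$F_\sigma(u)=\big(u_1-\sigma_1u_2,\ \ u_2-\sigma_2(Lu_1+b),\ \ u_3\big).$$

Assumption 1 holds, and a query depends on the instance only through $Lu_1+b$.

For real $\lambda$ and $z\in X$, we have $|1-\lambda z|\ge|\operatorname{Im}z|/|z|\ge\xi/3$. Thus $\|(I-\sigma_1\sigma_2L)^{-1}\|\le3/\xi$. Also $\|L\|\le3$. After dividing the costs by $3$, the game is therefore $(C_2/\xi)$-bounded on the cube, for an absolute constant $C_2$. Take $\xi=C_2/\kappa$. The scaling does not affect relative residuals, so we omit it below.

*Step 2: a polynomial estimate.* Let $p$ be a polynomial of degree at most $m$ with $|p|\le1$ on $X$. The Bernstein–Walsh inequality on each of the two segments gives $|p(1+x\pm\mathrm i\xi)|\le(2|x|)^m$ for real $|x|\ge1$.

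The harmonic measure of the strip $|\operatorname{Im}z|<\xi$ at the point $1$ has density $1/(4\xi\cosh(\pi x/2\xi))$ on each boundary line. Since $\log|p|$ is subharmonic with at most logarithmic growth, and $\log(2x)\le x$,

$$\log|p(1)|\le\frac{2m}\xi\int_1^\infty xe^{-\pi x/(2\xi)}\,dx\le\log B.$$

By the Hahn–Banach and Riesz theorems, evaluation at $1$ on these polynomials is represented by a measure on $X$ of total variation at most $B$. Normalizing its modulus gives a probability measure $\nu$ with

$$|p(1)|\le B\,\|p\|_{L^2(\nu)}\qquad(\deg p\le m).$$

Only finitely many moments of $\nu$ are involved. By Carathéodory's theorem, we may take $\nu$ finitely supported.

Regard the complex space $L^2(\nu)$ as a real Euclidean space, of dimension $n_0$. Let $L_0$ be multiplication by $z$, which is normal with spectrum in $X$. Let $b_0$ be the constant function $1$. Let $\mathcal K_j$ be the real span of $b_0,\dots,L_0^{j-1}b_0$, with $\mathcal K_0=\{0\}$. For $y\in\mathcal K_m$, the residual $b_0-(I-L_0)y$ is given by a polynomial of degree at most $m$ with value $1$ at $z=1$. Hence

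$$|b_0-(I-L_0)y|\ge1/B\qquad(y\in\mathcal K_m).\tag{15}$$

In particular $\mathcal K_m$ is not invariant under $L_0$, so $\dim\mathcal K_j=j$ for $j\le m+1$. Choose an orthonormal basis $e_0,\dots,e_{n_0-1}$ with $\mathcal K_j=\operatorname{span}(e_0,\dots,e_{j-1})$ for these $j$.

*Step 3: the resisting oracle.* Let $n=n_0+m+1$. We construct an isometry $O:e_j\mapsto q_j\in\mathbb R^n$ while the method runs, and set $L=OL_0O^\top$ and $b=Ob_0$.

Let $w_0,\dots,w_{m-1}$ be the first blocks of the queries, and let $w_m$ be the first block of the output. On receiving $w_j$, choose a unit vector $q_j$ orthogonal to $w_0,\dots,w_j$ and to $q_0,\dots,q_{j-1}$. At the end, complete the orthonormal family with vectors orthogonal to all of $w_0,\dots,w_m$. The choice of $n$ makes this possible.

Then $O^\top w_j\in\mathcal K_j$. The answer $Lw_j+b=O(L_0O^\top w_j+b_0)$ depends only on $w_j$ and $q_0,\dots,q_j$. It can therefore be given when the query is made, and it agrees with the final game.

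The first two blocks of $F_{(1,1,1)}(\hat u)$ sum to $(I-L)w_m-b$. Applying $O^\top$ and (15) shows that this vector has norm at least $1/B$. Hence $|F_{(1,1,1)}(\hat u)|\ge1/(\sqrt2B)$, while $|F_{(1,1,1)}(0)|=|b|=1$. ∎
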